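\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,dsfont}

\newtheorem{pro}{Proposition}

\begin{document}

\title{A Short Regret Proof for Online Task Offloading\\ with One-Bit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The TOOF algorithm of Zhao, Zhu, Yang, and Luo assigns tasks to fog nodes whose
one-bit replies follow unknown logit models. Its regret bound rests on a
confidence region that was originally obtained from a martingale Bernstein
inequality and a peeling argument. We give a short and self-contained proof of
both the confidence region and the regret bound. On every sample path, the
estimation error is at most a log-determinant term plus twice the logarithm of a
likelihood ratio. This ratio has mean one, so Markov's inequality is the only
tail bound needed. The algorithm and its parameters are unchanged, and the
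leading constant of the regret bound drops from $4$ to $3$. We also supply a
start-up term that the original statement omits. It is unavoidable for arbitrary
features, and it is absorbed by the original constant for unit-norm features.
\end{abstract}

\section{Introduction}

A device in a fog network can hand its tasks to nearby nodes, but it seldom knows
which node suits which task. It has to learn this while offloading, which leads
to a bandit problem \cite{Zhu18}. Zhao, Zhu, Yang, and Luo \cite{Zhao18} studied
the case where each reply is a single bit drawn from a logit model. They proposed
an upper confidence bound (UCB) algorithm called TOOF. Their main result
\cite[Proposition~2]{Zhao18} bounds its average regret with high probability.

The difficulty in that result is the confidence region around each estimated
weight vector. For this step, \cite{Zhao18} refers to Zhang, Yang, Jin, Xiao, and
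Zhou \cite{Zhang16}, who analyzed a variant of the online Newton step
\cite{Hazan07}. They pass to expected losses, split the gradient into its mean
and a noise term, and bound the accumulated noise by Bernstein's inequality for
martingales. Since the variance is random, they also need a case distinction and
a peeling argument.

Later works treated related online estimators in other ways. The
online-to-confidence-set conversion in \cite{Jun17} controls the noise by a
self-normalized tail bound. The analyses in \cite{Lee25,Zhang25} apply Ville's
inequality to a likelihood ratio, and they are the closest to ours. Their
recursions involve the loss of the \emph{next} estimate, which has already seen
the current feedback. They therefore insert a Gaussian mixture predictor and
separately bound its gap to the estimator, as does the recent work \cite{Lee26}.
This yields a better dependence on the curvature of the model, for algorithms
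different from TOOF.

In this paper, we show that the guarantee of TOOF needs none of these devices.
One Taylor expansion bounds the growth of the estimation error by the
log-likelihood ratio of the \emph{current} estimate to the true weight vector,
plus a log-determinant increment. The feedback is never split into mean and
noise, so there is no variance to estimate and no auxiliary predictor to
construct. The probabilistic part reduces to the fact that two probabilities sum
to one.

The ingredients are known. The projection inequality and the use of curvature
come from \cite{Hazan07,Zhang16}. Likelihood ratios of sequential predictions go
back to Ville and Wald \cite{Ville39,Wald47}, and they were combined with online
learning in \cite{Emm23,Kirschner25,Clerico25}. The passage from confidence
regions to regret is the usual optimism argument \cite{Dani08,Abbasi11}. Our
contribution is to join the first two ingredients directly, which removes the
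concentration analysis. We prove every step, and no result of these works is
assumed.

Sections \ref{Model} and \ref{Formulation} recall the model and the regret.
Section \ref{Offloading} gives the algorithm and its guarantees. Section
\ref{Example} shows why a start-up term is needed, and Section \ref{Conclusions}
concludes. The complete proofs are in the Appendix.

\vspace{3pt}
\noindent{\it Notations}:
We write $\|\bm x\|_{\bm A}^2=\bm x^\top\bm A\bm x$ for a positive definite
matrix $\bm A$, $\bm I$ for the identity matrix, and $\mathds 1\{\cdot\}$ for an
indicator. The logistic function is $\sigma(a)=1/(1+e^{-a})$. It satisfies
$\sigma(a)+\sigma(-a)=1$.

\section{System Model}\label{Model}

We use the model of \cite{Zhao18}. The fog nodes are indexed by
$\mathcal I=\{1,\dots,K\}$, where $K\ge2$. Node-$i$ has a fixed unknown weight
vector $\bm w_i\in\mathbb R^d$. At the start of slot-$t$, the task node sees a
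feature vector $\bm x_i^{(t)}\in\mathbb R^d$ for each node. The features may
depend on the past in any way, subject to the normalization
\begin{equation}
\|\bm w_i\|_2\le1,\qquad \|\bm x_i^{(t)}\|_2\le1 .
\end{equation}
The task node then picks node-$I_t$ and receives a bit $y^{(t)}\in\{\pm1\}$, where
$+1$ means that the node is happy with the task. Let $\mathcal F_t$ denote the
history up to and including the choice of $I_t$. The feedback obeys
\begin{equation}\label{Eq:Logit}
\Pr\big[y^{(t)}=y\mid\mathcal F_t\big]
=\sigma\big(y\,\bm w_{I_t}^\top\bm x_{I_t}^{(t)}\big),\qquad y=\pm1 .
\end{equation}

\section{Problem Formulation}\label{Formulation}

By (\ref{Eq:Logit}), the node with the largest score $\bm w_i^\top\bm x_i^{(t)}$
is the one most likely to be happy. The instantaneous and average regrets are
accordingly
\begin{equation}
r_t=\max_{i\in\mathcal I}\bm w_i^\top\bm x_i^{(t)}
-\bm w_{I_t}^\top\bm x_{I_t}^{(t)}\in[0,2],
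\qquad R(T)=\frac1T\sum_{t=1}^T r_t .
\end{equation}
Given $\delta\in(0,1)$, we seek a bound on $R(T)$ that fails with probability at
most $\delta$.

\section{Online Task Offloading}\label{Offloading}

\subsection{The TOOF Algorithm}

Let $\beta=\frac1{2(1+e)}<\frac17$, and write the log-likelihood of node-$i$ in
slot-$t$ as
\begin{equation}
f_i^{(t)}(\bm w)=\mathds 1\{I_t=i\}\,
\log\sigma\big(y^{(t)}\bm w^\top\bm x_i^{(t)}\big).
\end{equation}
TOOF starts from $\bar{\bm w}_i^{(1)}=\bm0$ and $\bm Z_i^{(1)}=\bm I$. After each
slot it sets\footnote{The square on the norm in (\ref{Eq:UpdateW}) is missing in
\cite{Zhao18} but present in \cite{Zhang16}, from which the rule is adapted. This
is a misprint: without the square, the estimate could stay at $\bm0$ forever.}
\begin{align}
\bar{\bm w}_i^{(t+1)}&=\arg\max_{\|\bm w\|_2\le1}
\Big\{-\tfrac12\|\bm w-\bar{\bm w}_i^{(t)}\|_{\bm Z_i^{(t)}}^2
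+(\bm w-\bar{\bm w}_i^{(t)})^\top\nabla f_i^{(t)}(\bar{\bm w}_i^{(t)})\Big\},
\label{Eq:UpdateW}\\
\bm Z_i^{(t+1)}&=\bm Z_i^{(t)}
+\tfrac\beta2\,\bm x_i^{(t)}(\bm x_i^{(t)})^\top\mathds 1\{I_t=i\}.
\label{Eq:UpdateZ}
\end{align}
Only the selected node changes its state. In the start-up slots $t\le K$, the
algorithm takes $I_t=t$. For $t>K$, it takes
\begin{equation}\label{Eq:UCB}
I_t\in\arg\max_{i\in\mathcal I}U_i^{(t)},\qquad
U_i^{(t)}=(\bar{\bm w}_i^{(t)})^\top\bm x_i^{(t)}
+\sqrt{\gamma_i^{(t)}}\,\|\bm x_i^{(t)}\|_{(\bm Z_i^{(t)})^{-1}} .
\end{equation}
The parameters are those of \cite{Zhao18}, whose algorithm fixes the regularizer
$\lambda=1$:
\begin{equation}\label{Eq:Gamma}
\gamma_i^{(t+1)}=9+\Big(\frac8\beta+\frac{16}3\Big)\tau_t+\frac2\beta L_i^{(t+1)},
\quad
\tau_t=\log\frac{2\lceil2\log_2t\rceil t^2}{\delta},
\quad
L_i^{(t)}=\log\frac{\det\bm Z_i^{(t)}}{\det\bm Z_i^{(1)}} .
\end{equation}
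Here $\tau_t$ is defined for $t\ge2$, and $\tau_t\ge\log16$. Thus $\gamma_i^{(t)}$
is defined for $t\ge3$, which covers every use in (\ref{Eq:UCB}), and it is
nondecreasing in $t$.

\subsection{Theoretical Guarantees}

Our analysis compares how well the running estimates and the true weight vector
predict the feedback of node-$i$. The comparison is the likelihood ratio
\begin{equation}\label{Eq:Lambda}
\Lambda_i^{(t+1)}=\exp\Big(\sum_{n=1}^{t}
\big[f_i^{(n)}(\bar{\bm w}_i^{(n)})-f_i^{(n)}(\bm w_i)\big]\Big),
\qquad \Lambda_i^{(1)}=1 .
\end{equation}

\begin{pro}\label{Pro:Conf}
On every sample path, for all $i\in\mathcal I$ and $t\ge1$,
\begin{equation}\label{Eq:Path}
\|\bar{\bm w}_i^{(t)}-\bm w_i\|_{\bm Z_i^{(t)}}^2
\le1+\frac2\beta L_i^{(t)}+2\log\Lambda_i^{(t)} .
\end{equation}
With probability at least $1-\delta$, simultaneously for all $i\in\mathcal I$ and
$t\ge2$,
\begin{equation}\label{Eq:Conf}
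\|\bar{\bm w}_i^{(t+1)}-\bm w_i\|_{\bm Z_i^{(t+1)}}^2
\le1+\frac2\beta L_i^{(t+1)}+2\tau_t\le\gamma_i^{(t+1)} .
\end{equation}
\end{pro}

Inequality (\ref{Eq:Path}) says that an estimate can be far from the truth only
if its predecessors have predicted the feedback much better than the truth did,
and this is unlikely. Inequality (\ref{Eq:Conf}) contains
\cite[Proposition~1]{Zhao18}. It holds for all nodes at once, and the coefficient
of $\tau_t$ is $2$ instead of about $65$.

To state the regret bound, let
\begin{equation}
\gamma^{(T)}=\max_{i\in\mathcal I}\gamma_i^{(T)},\qquad
L^{(T)}=\sum_{i=1}^K L_i^{(T)},\qquad
B(T)=\sqrt{\frac{\gamma^{(T)}L^{(T)}}{\beta T}} .
\end{equation}
In this notation, \cite[Proposition~2]{Zhao18} asserts that $R(T)\le4B(T)$ with
probability at least $1-\delta$.

\begin{pro}\label{Pro:Regret}
With probability at least $1-\delta$, simultaneously for all $T\ge3$,
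\begin{align}
\frac1T\sum_{K<t\le T}r_t&\le3\sqrt{\frac{\gamma^{(T)}L^{(T+1)}}{\beta T}},
\label{Eq:RegUCB}\\
R(T)&\le3B(T)+\frac{2\min\{K+1,T\}}{T}.\label{Eq:RegAll}
\end{align}
On the same event, if the start-up features satisfy $\|\bm x_i^{(i)}\|_2\ge1/3$
for all $i\in\mathcal I$, then for all $T\ge3$,
\begin{equation}\label{Eq:RegOrig}
R(T)\le4\sqrt{\frac{\gamma^{(T)}}{\beta T}
\sum_{i=1}^K\log\frac{\det\bm Z_i^{(T)}}{\det\bm Z_i^{(1)}}}=4B(T).
\end{equation}
\end{pro}

The bound of \cite{Zhao18} therefore holds exactly as printed for unit-norm
features. For arbitrary features, (\ref{Eq:RegAll}) implies it whenever
$B(T)\ge2(K+1)/T$. Some such qualification is necessary, because the printed
bound is false without one (Section \ref{Example}). The argument in \cite{Zhao18}
applies the UCB rule to the start-up slots as well, and it writes $\bm Z_i^{(T)}$
where its telescoping sum ends at $\bm Z_i^{(T+1)}$. With these two points
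corrected, its conclusion is (\ref{Eq:RegUCB}) with $4$ in place of $3$.

The eigenvalues of $\bm Z_i^{(T)}$ are at most $1+\beta T/2$, so
$L_i^{(T)}\le d\log(1+\beta T/2)$. For fixed $d$, $K$, and $\delta$, we get
$R(T)=O((\log T)/\sqrt T)$. The text of \cite{Zhao18} quotes the order of $B(T)$
as $\sqrt{(\log T)/T}$, but both $\gamma^{(T)}$ and $L^{(T)}$ can grow like
$\log T$.

\section{A Worked Example}\label{Example}

Take $d=1$ and $w_i=1$ for every node. In each slot $t\le K$, give node-$t$ the
feature $0$ and every other node the feature $1$. Let all later features be $0$.
Every selected feature is then zero, so the matrices never change and $B(T)=0$.
However, each start-up slot has regret $1$. With probability one,
\begin{equation}
R(T)=\frac{\min\{K,T\}}{T}>0=4B(T)\qquad\text{for all }T\ge3 .
\end{equation}
Hence the last term in (\ref{Eq:RegAll}) cannot be dropped, and it is tight
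within a factor of $3$.

\section{Conclusions}\label{Conclusions}

We have proved the confidence region and the regret bound of TOOF, with smaller
constants and with the start-up slots accounted for. The confidence region
follows from a projection inequality, a Taylor expansion, and Markov's inequality
for a likelihood ratio. A single determinant estimate serves both the confidence
region and the regret.

\section{Appendix}

\subsection{Proof of Proposition \ref{Pro:Conf}}

\noindent{\it One slot.}
Consider slot-$t$ and the selected node $i=I_t$. We drop both indices, so that
$\bm w=\bm w_i$, and mark updated quantities by $+$. Put
\[
V=\|\bar{\bm w}-\bm w\|_{\bm Z}^2,\qquad
u=\bm x^\top(\bar{\bm w}-\bm w),\qquad
s=\|\bm x\|_{\bm Z^{-1}}^2 .
\]
Since $\bm Z\succeq\bm I$, we have $s\le1$. The gradient is
$\nabla f(\bar{\bm w})=g\bm x$, where $g=y\,\sigma(-y\bar{\bm w}^\top\bm x)$ and
$|g|\le\sigma(1)<3/4$. The rank-one update (\ref{Eq:UpdateZ}) multiplies the
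determinant by $1+\beta s/2$. As $\log(1+a)\ge8a/9$ for $0\le a\le1/8$,
\begin{equation}\label{Eq:Det}
L_+-L=\log\Big(1+\frac{\beta s}2\Big)\ge\frac{4\beta}9\,s .
\end{equation}

Completing the square in (\ref{Eq:UpdateW}) shows that $\bar{\bm w}_+$ is the
projection of $\bar{\bm w}+g\bm Z^{-1}\bm x$ onto the unit ball in the norm
$\|\cdot\|_{\bm Z}$. Projecting onto a convex set does not increase the distance
to any of its points. Applied to the points $\bm w$ and $\bar{\bm w}$, this gives
\[
\|\bar{\bm w}_+-\bm w\|_{\bm Z}^2\le V+2gu+g^2s,\qquad
\big(\bm x^\top(\bar{\bm w}_+-\bar{\bm w})\big)^2
\le\|\bar{\bm w}_+-\bar{\bm w}\|_{\bm Z}^2\le g^2s .
\]
Using $(a+b)^2\le2a^2+2b^2$, we obtain
\begin{equation}\label{Eq:Step}
V_+=\|\bar{\bm w}_+-\bm w\|_{\bm Z}^2
+\frac\beta2\big(u+\bm x^\top(\bar{\bm w}_+-\bar{\bm w})\big)^2
\le V+(2gu+\beta u^2)+(1+\beta)g^2s .
\end{equation}

On $[-1,1]$, the function $a\mapsto\log\sigma(ya)$ has second derivative
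$-\sigma(|a|)\sigma(-|a|)\le-\frac12\cdot\frac1{1+e}=-\beta$. Taylor's theorem at
$a=\bar{\bm w}^\top\bm x$ therefore gives
$f(\bm w)\le f(\bar{\bm w})-gu-\frac\beta2u^2$, which bounds the middle term of
(\ref{Eq:Step}). The last term is at most $\frac89s$, which (\ref{Eq:Det})
bounds. Hence
\begin{equation}\label{Eq:Key}
V_+-V\le2\big[f(\bar{\bm w})-f(\bm w)\big]+\frac2\beta(L_+-L).
\end{equation}
For a node that is not selected, both sides of (\ref{Eq:Key}) are zero. Summing
over the slots, from the initial value $V=\|\bm w_i\|_2^2\le1$, proves
(\ref{Eq:Path}).

\medskip
\noindent{\it Markov's inequality.}
In slot-$t$, the ratio $\Lambda_i$ is unchanged if $I_t\ne i$. Otherwise it is
multiplied by a factor whose mean given $\mathcal F_t$ is, by (\ref{Eq:Logit}),
\[
\sum_{y=\pm1}\sigma(y\bm w^\top\bm x)\,
\frac{\sigma(y\bar{\bm w}^\top\bm x)}{\sigma(y\bm w^\top\bm x)}
=\sigma(\bar{\bm w}^\top\bm x)+\sigma(-\bar{\bm w}^\top\bm x)=1 .
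\]
So $\mathbb E[\Lambda_i^{(t+1)}]=1$. By Markov's inequality and a union bound,
\[
\Pr\big[\log\Lambda_i^{(t+1)}>\tau_t\text{ for some }i\in\mathcal I,\ t>K\big]
\le K\sum_{t>K}e^{-\tau_t}\le K\sum_{t>K}\frac\delta{t^2}\le\delta .
\]
Together with (\ref{Eq:Path}), this proves (\ref{Eq:Conf}) for $t>K$. For
$2\le t\le K$, each node has been selected at most once, so the left side of
(\ref{Eq:Conf}) is always at most $4(1+\beta/2)<5<1+2\tau_t$. \qed

\subsection{Proof of Proposition \ref{Pro:Regret}}

Assume (\ref{Eq:Conf}) holds, and let $s_t$ be the value of $s$ in slot-$t$. For
$K<t\le T$ and every node, the Cauchy--Schwarz inequality gives
\[
0\le U_i^{(t)}-\bm w_i^\top\bm x_i^{(t)}
\le2\sqrt{\gamma_i^{(t)}}\,\|\bm x_i^{(t)}\|_{(\bm Z_i^{(t)})^{-1}} .
\]
Since $I_t$ maximizes $U_i^{(t)}$, it follows from this and (\ref{Eq:Det}) that
\[
r_t\le U_{I_t}^{(t)}-\bm w_{I_t}^\top\bm x_{I_t}^{(t)}
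\le2\sqrt{\gamma^{(T)}s_t}
\le3\sqrt{\frac{\gamma^{(T)}}\beta\big(L^{(t+1)}-L^{(t)}\big)} .
\]
We apply Cauchy--Schwarz to the sum over $t$ and telescope. For every $n\le T$,
\begin{equation}
\sum_{K<t\le n}r_t\le3\sqrt{\frac{\gamma^{(T)}\,T\,L^{(n+1)}}{\beta}} .
\end{equation}
The choice $n=T$ is (\ref{Eq:RegUCB}). The choice $n=T-1$ leaves out
$m=\min\{K+1,T\}$ slots, each with regret at most $2$, and so gives
(\ref{Eq:RegAll}).

Finally, suppose the start-up features have norm at least $1/3$. Each of the
first $m-1$ slots selects a new node, so it has $\bm Z=\bm I$ and $s_t\ge1/9$. By
(\ref{Eq:Det}), $L^{(T)}/\beta\ge4(m-1)/81\ge2m/81$. By (\ref{Eq:Gamma}),
$\gamma^{(T)}>61\log16>162$. Thus $B(T)^2\ge4m/T\ge(2m/T)^2$, and
(\ref{Eq:RegAll}) implies (\ref{Eq:RegOrig}). \qed

\end{document}
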